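# Join tree propagation is optimal among subtraction-free programs of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract** *Join tree* (JT) architectures that pass *conditional probability tables* (CPTs) use division, which is known to make some computations exponentially faster. We ask whether it can speed up exact inference in *Bayesian networks* (BNs). We consider programs that add, multiply and divide, never subtract, and answer a given query for all positive CPTs. A program has *order* $K$ if, at every addition, the ratio of the two summands has degree at most $K$ in each CPT. Programs whose intermediate results are all conditional probabilities have order one. Let $W$ be the size of the largest table in an optimal JT, after barren variables and cancelling factors have been removed. JT propagation takes $O(nW)$ operations on $n$ variables. We prove, for every graph, query and choice of domain sizes, that order one requires at least $W/2$ additions, and that order $K$ requires at least $c(n,K)\,W$ additions, where $c(n,K)>0$. For every fixed $K$, we also give networks on which the number of additions is exponential in the total size of the CPTs. No complexity assumption is used.

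**Keywords** Bayesian networks · Join trees · Probabilistic inference · Subtraction-free complexity · Lower bounds

## 1 Introduction

A *Bayesian network* (BN) specifies a joint distribution by a *directed acyclic graph* (DAG) and one *conditional probability table* (CPT) per variable. Exact inference is usually carried out by passing messages in a *join tree* (JT) (Jensen et al. 1990; Shafer and Shenoy 1990). LAZY propagation (Madsen and Jensen 1999) first discards the tables made irrelevant by barren variables and by the evidence. The remaining cost is governed by the largest table in the JT.

Butz et al. (2009) argued that inference should keep track of what its intermediate results mean. They showed that every message can be labelled as a product of CPTs, through steps similar to arc reversal (Shachter 1986), and they used the labels to save work. This raises the question of how much such reasoning can ever save. A method that understands its intermediate results might apply Bayes' rule in unexpected places, condition on complicated events, or divide out variables introduced earlier. It need not follow any JT.

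Known lower bounds do not settle this question. Those of Chandrasekaran et al. (2008) and Kwisthout et al. (2010) rest on complexity assumptions and do not determine the exponent. The closest unconditional result is due to Komarath et al. (2022). For a fixed graph of treewidth $w$, with $r$ values per vertex and unnormalized tables, they show that the sum of products needs $\Theta(r^{w+1})$ operations when only addition and multiplication are allowed.

Division can defeat bounds of that kind. The generating function of directed spanning trees needs exponentially many additions and multiplications (Jerrum and Snir 1982), but only cubically many operations once division is allowed (Fomin et al. 2016; see also Hertrich et al. 2026). Hrubeš and Yehudayoff (2021) obtained lower bounds for subtraction-free *formulas* with division. They left open the case of circuits, in which results may be reused.

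We answer the question for programs of *bounded order*. Multiplications and divisions are unrestricted, and subtraction is excluded. At each addition, the ratio of the summands, in lowest terms, must have degree at most $K$ in each CPT. Order one covers the JT architectures, arc reversal, and every program whose intermediate results are conditional probabilities of arbitrary events. Order two already covers the spanning tree algorithm above. Programs must be correct for all positive CPTs.

Let $W$ be the size of the largest table in an optimal JT for the relevant part of a BN on $n$ variables. JT propagation takes $O(nW)$ operations. We prove three lower bounds.

- Every program of order one makes at least $W/2$ additions (Theorem 1). JT propagation is therefore within a factor $O(n)$ of the best such program on every instance.
- Every program of order $K$ makes at least $c(n,K)\,W$ additions (Theorem 2, our main result). For fixed DAG and $K$, division saves at most a constant factor, whatever the domain sizes.
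- On BNs built from expander graphs, an exponential bound holds with explicit constants, even when $K$ is a small power of a sufficiently large domain size (Theorem 3).

We know of no earlier superpolynomial lower bound for a class of subtraction-free circuits in which division is exponentially powerful. Nothing is claimed for unrestricted order.

Section 2 fixes the definitions, and Section 3 models inference by programs. Sections 4, 5 and 6 prove the three bounds. Section 7 concludes.

## 2 Definitions

Let $D$ be a DAG on $n$ variables. Each variable $v$ has a finite domain $dom(v)$ with at least two values, and $dom(Z)$ is the set of configurations of a set $Z$. The *family* $F_v$ consists of $v$ and its parents. We call the CPT of $v$ *table* $v$, and say that it *meets* a set of variables if $F_v$ does. Its *rows* are indexed by the configurations of the parents. We fix an ancestral order of the variables, and write $An(Y)$ for the ancestors of $Y$.

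Choose a *default* value for each variable. The entries for non-default values are the *parameters*. The default entry of a row is one minus the sum of the other entries. The strictly positive CPTs form an open convex set $\Theta$ in parameter space. All polynomials are real polynomials in the parameters, and a polynomial is *positive* if it is positive on $\Theta$. The degree of a polynomial in one table does not depend on the choice of defaults.

**Definition 1** Let $y$ be a configuration of a set $Y$. Moralize the sub-DAG on $Y\cup An(Y)$ and delete $Y$. A *piece* of $Y$ is a pair $(C,T)$, where $C$ is the vertex set of a connected component $G$ of this graph, and $T$ is the set of tables of $Y\cup An(Y)$ that meet $C$. For $m\in dom(C)$, let $\tau_m$ be the product of the entries that $(m,y)$ selects from the tables in $T$. The *polynomial* of the piece is
$$f=\sum_{m\in dom(C)}\tau_m .$$

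The probability $p(Y=y)$ is the product of the polynomials of the pieces and of the selected entries of the tables with $F_v\subseteq Y$. Note that $C=T-Y$, and that two variables are adjacent in $G$ exactly when some table in $T$ meets both. Every $u\in C$ has a child in $T$, so it lies in at least two of these tables.

A *query* is a probability $p(X=x\mid E=e)$, where $X$ and $E$ are disjoint and $E$ may be empty. It equals $p(x,e)/p(e)$, and a pair that is a piece of both $X\cup E$ and $E$ cancels. The other pieces of these two sets are *relevant*. We assume that there is at least one, since otherwise the query needs no addition.

**Definition 2** A *JT* for $G$ is a tree of subsets of $C$ such that every edge lies in some node, and the nodes containing any given variable form a nonempty subtree. The *width* of a piece is the minimum, over its JTs, of the largest $|dom(N)|$ for a node $N$. The width $W$ of a query is the largest width of a relevant piece.

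If all domains have $r$ values, then $W=r^{w+1}$, where $w$ is the largest treewidth of a relevant piece.

*Example 1* The heart disease BN used by Butz et al. (2009) has the CPTs $p(a)$, $p(b|a)$, $p(c)$, $p(d|c)$, $p(e|c)$, $p(f|d,e)$, $p(g|b,f)$, and four more for variables that are not ancestors of $g$. For the query $p(g=0\mid b=0)$, those four variables are barren and the piece on $\{a\}$ cancels. The only relevant piece is on $\{c,d,e,f\}$, with optimal JT nodes $cde$ and $def$. Hence $W=r^3$.

**Definition 3** A *bramble* in $G$ is a collection of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A set *hits* the bramble if it intersects every member.

Seymour and Thomas (1993) proved that if every JT of a graph has a node with at least $k$ vertices, then the graph has a bramble that no set of fewer than $k$ vertices hits. We need the weighted form.

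**Lemma 1** *A piece of width $W$ has a bramble such that $|dom(Z)|\ge W$ for every set $Z$ that hits it.*

*Proof* Put $k_u=\lceil L\log|dom(u)|\rceil$ and $k(Z)=\sum_{u\in Z}k_u$. Take $L$ so large that $|dom(Z)|<|dom(Z')|$ implies $k(Z)<k(Z')$. Let $k^*$ be the least $k(Z)$ with $|dom(Z)|\ge W$.

Form $G'$ by replacing each $u$ with a clique of $k_u$ copies, joining all copies of adjacent variables. Given a JT for $G'$, replace each node by the set of variables all of whose copies it contains. Every clique lies in some node, so the result is a JT for $G$. Thus every JT for $G'$ has a node with at least $k^*$ vertices.

Take the bramble in $G'$ given by Seymour and Thomas and project it to $G$. If $Z$ hits the projection, its copies hit the original. Hence $k(Z)\ge k^*$, which gives $|dom(Z)|\ge W$. □

## 3 Modeling inference by programs

**Definition 4** A *program* is a sequence of rational functions. Each is a CPT entry, a positive constant, or the sum, product or quotient of two earlier ones. It *answers* a query if its last function equals the query on $\Theta$.

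A program may depend on the DAG, the domains and the query. The work of finding it, including all reasoning about labels, is not charged.

**Definition 5** The *order* of a rational function is the largest degree, in any one table, of its numerator or denominator in lowest terms. For $K\ge1$, a program has *order $K$* if $a/b$ has order at most $K$ at every addition $a+b$.

The probability of any event has degree at most one in each table (see Darwiche 2003). Hence every conditional probability has order at most one.

**Lemma 2** *If $a$, $b$ and $a+b$ are positive and have order at most one, then $a/b$ has order at most one.*

*Proof* Write $a=f_1/(gh_1)$, $b=f_2/(gh_2)$ and $a+b=f_3/g_3$ in lowest terms, with $h_1,h_2$ coprime. Then $a/b=f_1h_2/(f_2h_1)$, and
$$(f_1h_2+f_2h_1)\,g_3=f_3\,g\,h_1h_2. \tag{1}$$
The sum on the left is coprime to $h_1h_2$, so $h_1h_2$ divides $g_3$.

Fix a table, and measure degrees in it. If $h_2$ has degree zero, then $f_1h_2$ has degree at most one. Otherwise $h_2$ and $g_3$ have degree one, while $g$ and $h_1$ have degree zero. By (1), $f_1h_2+f_2h_1$ has degree at most one. So does $f_2h_1$, and therefore so does $f_1h_2$. The argument for $f_2h_1$ is symmetric. □

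Thus a program that computes only conditional probabilities has order one. More generally, if every summand is a product of at most $k$ conditional probabilities and reciprocals of such, the program has order $2k$.

*Example 2* The spanning tree algorithm of Fomin et al. (2016) eliminates a vertex $l$ by replacing each weight $w_{ij}$ with $w_{ij}+w_{il}w_{lj}/w_l$, where $w_l$ is the total weight leaving $l$. Regard the original weights leaving one vertex as one table. The current weights are, up to sign, minors of the Laplacian divided by a common minor. Each minor has degree at most one in each table, so the algorithm has order two.

**Lemma 3** *JT propagation answers a query of width $W$ by a program of order one with $O(nW)$ operations.*

*Proof* For each relevant piece, take an optimal JT with at most $|C|$ nodes and propagate towards a root. This computes $f$ in $O(|T|W)$ operations. Every summand is a polynomial of degree at most one in each table. The pieces of one set $Y$ have disjoint sets $T$, and $O(n)$ further products and quotients give the query. □

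For the lower bounds, fix a relevant piece $(C,T)$ of width $W$, with its $Y$, $y$, $G$ and $f$. Fix also a bramble as in Lemma 1.

A *term* is a formal product of CPT entries, with at most one from each table. We write $\tau|_S$ for the part of $\tau$ that comes from a set $S$ of tables. An *expansion* of a polynomial expresses it as a combination of terms with positive coefficients. Since rows sum to one, a polynomial may have many expansions. The polynomial $f$, however, leaves no choice of terms.

**Lemma 4** *The terms of any expansion of $f$ over the tables in $T$ are exactly the $\tau_m$, $m\in dom(C)$.*

*Proof* By continuity, the expansion is valid for deterministic CPTs. Such CPTs generate values for $C$ in ancestral order, with the parents in $Y$ read from $y$. Each table in $T$ then *uses* one row. We have $f=1$ if every $v\in T\cap Y$ outputs its value in $y$, and $f=0$ otherwise.

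Let $\tau$ be a term of the expansion. All deterministic CPTs with $\tau=1$ give $f=1$. Call a row *open* if $\tau$ has no entry from it. Suppose that, for some such CPTs, a table $v\in T$ uses an open row. Choose the CPTs and $v$ so that $v$ is as late as possible, and change the output of that row. We still have $\tau=1$.

If $v\in Y$, then $f$ becomes $0$, a contradiction. If $v\in C$, take a child $v'\in T$. Before the change, $v'$ used its only row that is not open. It now uses a different row, contrary to the choice of $v$. Hence no open row is used, and $\tau=\tau_m$ for the generated $m$.

Conversely, given $m$, deterministic CPTs with $\tau_m=1$ give $f=1$ and $\tau_{m'}=0$ for all $m'\ne m$. So $\tau_m$ must occur. □

**Lemma 5** *The polynomial $f$ is irreducible, and it divides the numerator or the denominator of the query in lowest terms.*

*Proof* Lemma 4 and the first two steps below apply to every piece. First, $f$ depends on every table in $T$. Otherwise, making that table uniform would give an expansion that omits it.

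Second, suppose $f=g_1g_2$ with both factors nonconstant. They depend on disjoint sets $T_1,T_2$ of tables, which partition $T$. Making the other tables uniform shows that $g_i$ is proportional to a positive combination of all the $\tau_m|_{T_i}$. Thus $f$ has an expansion containing every product $\tau_m|_{T_1}\,\tau_{m'}|_{T_2}$. As $G$ is connected, some $u\in C$ lies in tables on both sides. Taking $m_u\ne m'_u$ contradicts Lemma 4.

It remains to exclude cancellation. The polynomial of a piece depends on at least two tables, so it is not proportional to an entry. Suppose that a piece of $X\cup E$ and a different piece of $E$ have proportional polynomials. They have the same tables, so the second piece sums over some $u\in X$. The sum defining the first polynomial then gives an expansion of the second in which $u$ takes only one value. This contradicts Lemma 4. □

We now replace a program by the polynomials that it creates.

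**Definition 6** The *factor list* of a program begins with the CPT entries, which are its first *atoms*. Atoms are positive, irreducible and pairwise non-proportional. We maintain the property that every function computed so far is a positive constant times a product of integer powers of atoms. At the $j$th addition $a+b$, we do the following.

1. Separate positive and negative exponents to write $a/b=A_j/A'_j$ in lowest terms.
2. Build each of $A_j$ and $A'_j$ from a positive constant, multiplying by one atom at a time. Append the constant and the partial products. Each such multiplication is a *product step*.
3. Append $H_j=A_j+A'_j$.
4. Append as atoms the irreducible factors of $H_j$ that are not proportional to existing atoms. Their *source* is $H_j$.

A factor of $H_j$ has no zero on the connected set $\Theta$, so it can be chosen positive. The stated property is preserved because $a+b=bH_j/A'_j$.

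Suppose the program has order $K$, makes $s$ additions and answers the query. Every listed polynomial then has degree at most $K$ in each table, and total degree at most
$$\Delta=nK.$$
There are at most $2\Delta s$ product steps. By Lemma 5, we may take $f$ to be one of the atoms.

## 4 Complexity of inference of order one

**Theorem 1** *Every program of order one that answers a query of width $W$ makes at least $W/2$ additions.*

*Proof* We first give each listed polynomial $P$ an expansion, with set of terms $Ex(P)$. Entries and constants are their own expansions. For sums and products, we add or multiply the expansions. If an atom $P$ has source $H_j$, then $P$ and $H_j/P$ depend on disjoint sets of tables. Making uniform all tables on which $P$ does not depend therefore turns the expansion of $H_j$ into one of $P$, up to a positive constant.

The expansions of atoms and partial products involve only tables on which they depend. The two factors of a product step depend on disjoint sets of tables, so no term acquires two entries from one table.

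Fix $m\in dom(C)$. For $S\subseteq T$, call the pair $(P,S)$ *live* if

- for every $\tau\in Ex(P)$, the term $\tau|_S\,\tau_m|_{T-S}$ equals $\tau_{m'}$ for some $m'$, and
- $m'=m$ for at least one $\tau$.

A variable $u$ is *loose* in a live pair if $m'_u\ne m_u$ for one of these $m'$. All tables in $T$ that meet a loose variable belong to $S$.

A *slot* is a pair $(v,u)$ with $v\in T$ and $u\in F_v\cap C$. It *varies* in $P$ if two terms of $Ex(P)$ have entries of table $v$ that give $u$ different values. If $(P,S)$ is live and $v\in S$, then the slot varies exactly when $u$ is loose. When it does not vary, every term shows the value $m_u$ in it.

Call a live pair *heavy* if some member of the bramble consists of loose variables. By Lemma 4, $(f,T)$ is heavy. Take a heavy pair $(P,S)$ with $P$ as early as possible in the list. We claim that $P$ is some $H_j$.

It is not an entry or a constant, since these have a single term. It is not an atom with source $H_j$, since $(H_j,S)$ would be live with the same loose variables. Suppose that $P=P_1P_2$ is a product step, and let $S_i$ consist of the tables in $S$ on which $P_i$ depends. Fixing the term of the other factor to agree with $m$ on $S$ shows that $(P_i,S_i)$ is live. Each loose variable of $(P,S)$ is loose in one of these two pairs, and then all its tables lie in that $S_i$. Adjacent variables share a table, so a connected set of loose variables stays on one side. One of the two earlier pairs is therefore heavy, a contradiction.

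Hence $P=H_j$. For some $Q\in\{A_j,A'_j\}$, the pair $(Q,S)$ is live, and it is not heavy.

Consider the variables all of whose slots vary in $H_j$. In the subgraph of $G$ that they induce, exactly one component $R$ contains a member of the bramble. This component is determined by $j$ alone. It contains loose variables of $(H_j,S)$. A neighbour in $R$ of a loose variable has a varying slot in a table of $S$, so it too is loose. Thus all of $R$ is loose, and every table in $T$ that meets $R$ belongs to $S$.

Let $Z$ be the set of variables $u$ having a slot $(v,u)$ such that $v$ meets $R$ and the slot does not vary in $Q$. Such a slot shows the value $m_u$. Hence both $Z$ and the values of $m$ on $Z$ are determined by $(j,Q)$.

We claim that $Z$ hits the bramble. Suppose that a member $B$ avoids $Z$. Since $R$ contains a member, some variable of $B$ lies in a table that meets $R$. Any such variable of $B$ has a varying slot in $Q$ in that table. It is therefore loose in $(Q,S)$, hence loose in $(H_j,S)$, and hence in $R$. As $B$ is connected, repeating the argument shows that all of $B$ is loose in $(Q,S)$. But that pair is not heavy.

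So $|dom(Z)|\ge W$. Each of the $2s$ pairs $(j,Q)$ thus accounts for at most a fraction $1/W$ of the configurations $m$, and $2s\ge W$. □

For binary variables, Theorem 1 gives $2^w$ additions on every DAG, where $w$ is the relevant treewidth.

## 5 Complexity of inference of bounded order

The preceding proof used the fact that the factors of $H_j$ depend on disjoint tables. This fails at order two, and Example 2 shows that the failure matters.

We instead study the lowest-order terms of the listed polynomials, when a random configuration is planted in a random background. Following a planted structure through a circuit is an idea of Rossman (2014); see also Li et al. (2017). We show that it survives division, and we construct a background that yields the full width $W$.

Choose the defaults so that $y$ contains no default value. A *state* is a variable of $C$ together with one of its non-default values. Let $dom'(Z)$ be the set of configurations of $Z$ without default values, so that $|dom'(Z)|\ge 2^{-n}|dom(Z)|$.

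A *cell* is the entry of a table $v\in T$ selected by $y$ and a configuration in $dom'(F_v\cap C)$. It is a parameter, and it *mentions* the states in that configuration. For $m\in dom'(C)$ and $S\subseteq T$, let $m[S]$ be the set of cells that $m$ selects from the tables in $S$.

**Definition 7** Let $\Omega$ be a set of cells. The parameters in $\Omega$ have cost $1$, and all other parameters have cost $n+1$. The cost of a monomial is the sum of the costs of its factors, with multiplicity. For $P\neq0$, let $\nu_\Omega(P)$ be the least cost of a monomial of $P$.

Clearly $\nu_\Omega(PQ)=\nu_\Omega(P)+\nu_\Omega(Q)$, and $\nu_\Omega(P)$ does not increase when $\Omega$ grows.

**Lemma 6** *If $P$ and $Q$ are positive, then $\nu_\Omega(P+Q)=\min\{\nu_\Omega(P),\nu_\Omega(Q)\}$. Moreover, $\nu_\Omega(f)\le n$ if and only if $m[T]\subseteq\Omega$ for some $m\in dom'(C)$.*

*Proof* Give each parameter of cost $k$ the value $z\varepsilon^{k}$, with its own $z>0$. For small $\varepsilon>0$ this point lies in $\Theta$. So the least-cost part of a positive polynomial is nonnegative for all positive $z$, and two such parts cannot cancel. This proves the first claim.

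It follows that $\nu_\Omega(f)=\min_m\nu_\Omega(\tau_m)$ over $m\in dom(C)$. If $m$ has a default value, take the last variable with one, and a child of it in $T$. The entry selected from the child's table is a parameter but not a cell, so $\nu_\Omega(\tau_m)>n$. If $m\in dom'(C)$, then $\nu_\Omega(\tau_m)\le n$ exactly when $m[T]\subseteq\Omega$. □

**Definition 8** Given $\Omega$ and $m\in dom'(C)$, a set $S\subseteq T$ is *critical* for $P$ if
$$\nu_{\Omega\cup m[S']}(P)>\nu_{\Omega\cup m[S]}(P)\quad\text{for every proper subset } S'\subset S .$$

**Lemma 7** *Declare some subsets of $T$, each with at least two tables, to be large. Suppose that a large set is critical for $f$. Then there are a product step $P_1P_2$ and sets $S_1,S_2$ such that $S_i$ is critical for $P_i$, neither $S_i$ is large, and $S_1\cup S_2$ is large.*

*Proof* Let $P$ be the earliest listed polynomial with a large critical set $S$. It is not an entry or a constant, since their critical sets have at most one table.

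It is not an atom with source $H_j$. Passing to a proper subset of $S$ raises the cost of $P$ and cannot lower the cost of $H_j/P$, so $S$ would be critical for $H_j$.

It is not $H_j=A_j+A'_j$. By Lemma 6, $S$ would be critical for a summand that attains the minimum at $S$.

Hence $P=P_1P_2$ is a product step. Choose a minimal $S_i\subseteq S$ at which $P_i$ has the same cost as at $S$. Then $S_i$ is critical for the earlier polynomial $P_i$, so it is not large. The product has the same cost at $S_1\cup S_2$ as at $S$, so $S_1\cup S_2=S$. □

In the rest of this section, $S$ is *large* if there is a member $B$ of the bramble such that $S$ contains every table in $T$ that meets $B$. Then $T$ is large, and every large set has at least two tables.

The background uses a theorem that Anbalagan et al. (2015) derived from a construction of Haight (1973). *For all $k$ and $l$, there is a finite digraph with no directed cycle of length at most $k$ in which every set of at most $l$ vertices has a common out-neighbour.*

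Put $h=n\Delta$. The cells of a monomial of degree at most $\Delta$ mention at most $h$ states. Fix such a digraph $\Gamma$ for $k=n$ and $l=h+n$, and call its vertices *levels*. Any $n$ levels can be ordered consistently with the arcs, yet every small set of levels has a later one.

**Definition 9** A *marking* $t$ assigns a *type* to each state. A state of $u$ is either *plain*, or *marked* with a level and with one table in $T$ that meets $u$. One marked state *precedes* another if $\Gamma$ has an arc from the level of the first to the level of the second. The *background* $\Omega(t)$ contains a cell of table $v$ when both of the following hold:

- the cell mentions at least one marked state;
- every mentioned state that is marked with table $v$ is preceded by another mentioned state.

A configuration $m\in dom'(C)$ is *plain* if all its states are.

**Lemma 8** *If $m$ is plain, then $T$ is critical for $f$ with respect to $\Omega(t)$ and $m$.*

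*Proof* By Lemma 6, it suffices to show that $m'[T]\subseteq\Omega(t)\cup m[S]$ implies $S=T$.

Suppose that $m'$ has a marked state. Since $\Gamma$ has no cycle of length at most $n$, some marked state of $m'$ is preceded by no state of $m'$. Let $v$ be the table with which it is marked. The cell of $m'$ in table $v$ is not in $\Omega(t)$. Nor is it in $m[S]$, as $m$ is plain. This is a contradiction.

Hence $m'$ is plain. None of its cells lies in $\Omega(t)$, so $S=T$. □

The next lemma shows that a connected part of the planted configuration can be absorbed into the background, provided that one of its tables is missing.

**Lemma 9** *Let $m$ be plain, let $R\subseteq C$ be connected, and suppose that $S\subseteq T$ omits a table of $T$ that meets $R$. Let $S^\circ$ consist of the tables in $S$ that do not meet $R$. For every nonzero $P$ of degree at most $\Delta$, there is a marking $t'$, differing from $t$ only on the states of $m$ in $R$, such that*
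$$\nu_{\Omega(t')\cup m[S^\circ]}(P)\le\nu_{\Omega(t)\cup m[S]}(P).$$

*Proof* Let $\mu$ be a monomial that attains the right side. List $R$ as $u_1,u_2,\ldots$, so that $u_1$ lies in a table $v_1\in T-S$, and each later $u_i$ shares a table $v_i\in T$ with an earlier variable of the list.

Mark the states $m_{u_i}$ in turn. Give $m_{u_i}$ the table $v_i$. Choose its level so that it is preceded by every previously marked state that a cell of $\mu$ mentions, and by $m_{u_1},\ldots,m_{u_{i-1}}$. At most $h+n$ levels are involved, so this is possible.

A cell of $\mu$ in $\Omega(t)$ mentions an old marked state, which precedes all the new ones. Its old marked states keep their predecessors. So the cell lies in $\Omega(t')$.

Now consider the cell of $m$ in a table $v\in S-S^\circ$. It mentions a newly marked state. If $v=v_i$, then $i>1$, and the cell mentions a predecessor of $m_{u_i}$. So this cell also lies in $\Omega(t')$. Thus the cost of $\mu$ has not increased. □

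Now choose the types of all states independently and uniformly. Each state has at most $M=1+n|\Gamma|$ possible types, where $|\Gamma|$ is the number of levels. Independently, choose $m$ uniformly from $dom'(C)$.

**Lemma 10** *Fix nonzero polynomials $P_1,P_2$ of degree at most $\Delta$, integers $k_1,k_2$, and sets $S_1,S_2$ that are not large but have a large union. Let $\mathcal E$ be the event that $m$ is plain and, for $i=1,2$, the set $S_i$ is critical for $P_i$ with $\nu_{\Omega(t)\cup m[S_i]}(P_i)=k_i$. Then $\Pr[\mathcal E]\le c_1/W$, where $c_1$ depends only on $n$ and $K$.*

*Proof* We show that, on $\mathcal E$, a short inspection of the marking finds the values of $m$ on a set that hits the bramble.

*The tests.* Suppose that $Z\subseteq C$ does not hit the bramble. Let $R(Z)$ be the unique component of $G-Z$ that contains a member. It can only shrink as $Z$ grows. Since $S_1\cup S_2$ is large, some $S_i$ contains a table that meets $R(Z)$. Fix such an $i$ for each $Z$. Since $S_i$ is not large, it also omits a table that meets $R(Z)$. Let $S_i^\circ$ consist of the tables in $S_i$ that do not meet $R(Z)$, and define the test
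$$\varphi_Z(t):\qquad \nu_{\Omega(t)\cup m[S_i^\circ]}(P_i)\le k_i .$$
The test depends on $m$ only through the variables outside $R(Z)$. It says that some monomial is cheap enough. Hence it is a disjunction of *patterns*, each of which prescribes the types of at most $h$ states.

On $\mathcal E$, the test is false at $t$, because $S_i$ is critical. By Lemma 9, it becomes true after a change of types confined to the states of $m$ in $R(Z)$.

*The inspection.* Start with $Z=\emptyset$ and perform rounds until $Z$ hits the bramble. A round evaluates $\varphi_Z$ as follows. Take the first pattern, in a fixed order, that is not contradicted by the types inspected so far, including those from earlier rounds. Inspect its states. Repeat until a pattern is satisfied or all patterns are contradicted.

On $\mathcal E$, all patterns end up contradicted. Since the changed marking satisfies a pattern, some inspected state must be $m_u$ for a variable $u\in R(Z)$. Add the first such $u$ to $Z$.

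The *record* of this run is the sequence $u_1,\ldots,u_\ell$ of added variables, together with the positions $a_1,\ldots,a_\ell$ of their states in the overall order of inspection. Here $\ell\le n$, and $Z^*=\{u_1,\ldots,u_\ell\}$ hits the bramble.

*The probability of a record.* Fix a possible record, and put $a=\max_j a_j$. We can imitate the run without reading $m$ on $Z^*$. After round $j$, guess that $m_{u_j}$ is the $a_j$th inspected state. Stop if there is no such state, or if it does not belong to $u_j$. The test in round $j$ needs only the values outside $Z^*$ and the earlier guesses, because $u_j,\ldots,u_\ell$ lie in the current $R(Z)$.

If $\mathcal E$ occurs with this record, the imitation inspects at least $a$ states and all its guesses are right.

Each pattern tried is satisfied with conditional probability at least $\rho=M^{-h}$, and this ends its round. To inspect $a$ states, some round must try at least $a/(nh)$ patterns. The probability of this is at most $n(1-\rho)^{a/(nh)-1}$.

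The imitation is independent of the values of $m$ on $Z^*$. Given its run, all guesses are therefore right with probability at most $1/|dom'(Z^*)|\le 2^n/W$.

At most $(n+1)^na^n$ records have maximum position $a$. Hence
$$\Pr[\mathcal E]\le\frac{2^n}{W}\sum_{a\ge1}(n+1)^n a^n\,n\,(1-\rho)^{a/(nh)-1}.$$
The series converges, and its sum depends only on $n$ and $K$. □

**Theorem 2** *For all $n$ and $K$ there is a constant $c(n,K)>0$ with the following property. For every DAG on $n$ variables, all domain sizes, and every query of width $W$, a program of order $K$ that answers the query makes at least $c(n,K)\,W$ additions.*

*Proof* The configuration $m$ is plain with probability at least $M^{-n}$. Whenever it is, Lemmas 7 and 8 show that the event of Lemma 10 occurs for some product step, some $S_1,S_2$, and some integers $0\le k_1,k_2\le(n+1)\Delta$. Therefore
$$M^{-n}\le 2\Delta s\cdot4^n\cdot\big((n+1)\Delta+1\big)^2\cdot\frac{c_1}{W}.$$
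Solving for $s$ proves the theorem. □

Together with Lemma 3, this determines the cost of inference.

**Corollary 1** *Fix a DAG, the sets $X$ and $E$, and $K$. The shortest program of order $K$ that answers the query has $\Theta(W)$ operations. If all domains have $r$ values, this is $\Theta(r^{w+1})$, where $w$ is the largest treewidth of a relevant piece.*

*Example 3* The bounds also apply to whole messages. In the chain $a\to b\to c$ with $r$ values per variable, the message $p(c|a)$ is a matrix product. Add a binary child $z$ of $a$ and $c$. Given the message, $p(z=1)$ takes fewer than $r^2$ further additions, each of order one, and this query has width $r^3$. So the message needs $\Omega(r^3)$ additions at any fixed order. The algorithm of Strassen (1969) is faster, and its intermediate results have degree at most one in each table. Thus Theorems 1 and 2 would be false if subtraction were allowed.

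## 6 Exponential bounds for growing networks

The constant in Theorem 2 depends on the size of $\Gamma$ and is very small. We now give up the exact exponent to obtain a bound that is uniform in $n$ and $K$.

Let $G$ be a 3-regular graph on $k$ vertices in which every set $Z$ of at most $k/2$ vertices has at least $\eta|Z|$ outgoing edges. Arbitrarily large graphs of this kind exist for a fixed $\eta>0$ (see Hoory et al. 2006). Form a BN with a root for each vertex, having $r+1$ values, and a binary child of the two ends of each edge. The query is the probability that all these children equal $1$. Its only piece has graph $G$, and $n=5k/2$.

**Theorem 3** *Every program of order $K$ that answers this query makes at least*
$$\left(\frac{r^{\eta/36}}{1000\,K}\right)^{k}$$
*additions.*

*Proof* Let $\Omega$ contain all cells of the root tables. Let it contain each cell of an edge table independently with probability $q=(18r)^{-2/3}$. Independently, choose $m$ uniformly from $dom'(C)$. A critical set contains only edge tables, which we identify with edges.

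We first show that the set of all edges is critical for $f$ with probability at least $16^{-k}$. Given $m$, consider two kinds of bad events:

- an edge cell of $m$ lies in $\Omega$;
- for a nonempty connected set $Z$, and an $m'\in dom'(C)$ that differs from $m$ exactly on $Z$, all cells of $m'$ on the edges meeting $Z$ lie in $\Omega$.

The probabilities of the first kind sum to at most $k$. An event of the second kind with $|Z|=j$ has probability at most $q^{3j/2}=(18r)^{-j}$. There are at most $k\,9^jr^j$ such events, since a connected set is traced by a walk of length less than $2j$. So these probabilities also sum to at most $k$.

All bad events are increasing in $\Omega$ and have probability at most $1/2$. Decreasing events in a product space are positively correlated (Harris 1960), and $1-x\ge4^{-x}$ on $[0,1/2]$. Hence no bad event occurs with probability at least $16^{-k}$.

In that case, $m$ is the only configuration with all its cells in $\Omega\cup m[T]$. Indeed, for any other such configuration, a component of the set on which it differs from $m$ would give a bad event. No edge cell of $m$ lies in $\Omega$, so the set of all edges is critical by Lemma 6.

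Apply Lemma 7, calling a set large if it has more than $k/4$ tables. With probability at least $16^{-k}$, one of the at most $4\Delta s$ factors of the product steps has a critical set $S$ with $k/8<|S|\le k/4$.

Fix such a factor $P$ and a set $S$ of this size, and let $V(S)$ be the set of ends of its edges. We bound the probability that $S$ is critical for $P$ by the counting argument of Park and Pham (2024). If $S$ is critical, then $m[S]$ is disjoint from $\Omega$, and it is contained in every least-cost monomial of $P$ under $\Omega'=\Omega\cup m[S]$. So $\Omega'$ leaves at most $\binom{\Delta}{|S|}$ possibilities for $m[S]$, and each determines $\Omega$ and the values of $m$ on $V(S)$. The probability of drawing $\Omega$ is at most $q^{-|S|}$ times that of drawing $\Omega'$. Summing over $\Omega'$ gives
$$\Pr[S\text{ is critical for }P]\le\binom{\Delta}{|S|}\,q^{-|S|}\,r^{-|V(S)|}. \tag{2}$$

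We have $k/12<|V(S)|\le k/2$. Counting edge ends gives $3|V(S)|\ge2|S|+\eta|V(S)|$, so $|V(S)|-2|S|/3\ge\eta k/36$. Also $\binom{\Delta}{|S|}\le(e\Delta/|S|)^{|S|}\le(55K)^{k/4}$. Summing (2) over $P$ and $S$ yields
$$16^{-k}\le 10kKs\cdot2^{3k/2}\,(55K)^{k/4}\,18^{k/6}\,r^{-\eta k/36}.$$
Since $k\ge4$, the stated bound follows. □

**Corollary 2** *For every fixed $K$, there is a family of BNs and queries, with bounded domains and at most two parents per variable, on which every program of order $K$ makes $2^{\Omega(N)}$ additions. Here $N$ is the total number of CPT entries.*

*Proof* Fix $r$ with $r^{\eta/36}\ge2000K$. Then $N=O(k)$, and Theorem 3 gives $2^k$. □

## 7 Conclusion

Butz et al. (2009) proposed that inference should exploit the meaning of its intermediate results. We have determined how much arithmetic this can save for subtraction-free programs that work for all positive CPTs. If all intermediate results are conditional probabilities, then removing the irrelevant tables and propagating in an optimal JT is within a factor $O(n)$ of the best program, on every DAG and query. If the summands may be products of boundedly many conditional probabilities, the same method is optimal up to a factor that depends only on that bound and on $n$. This second class allows division that is exponentially powerful on other problems.

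The bounds do not cover subtraction, approximation, or programs tailored to zeros or equalities in particular CPTs. They also do not cover programs of unrestricted order. We have not determined whether, for fixed $K\ge2$, the constant $c(n,K)$ can be made inverse polynomial in $n$, as Theorem 1 shows it can for $K=1$.

## References

Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., & Wu, H. (2015). Large supports are required for well-supported Nash equilibria. In *Proc. APPROX/RANDOM*.

Butz, C. J., Yao, H., & Hua, S. (2009). A join tree probability propagation architecture for semantic modeling. *Journal of Intelligent Information Systems, 33*, 145–178.

Chandrasekaran, V., Srebro, N., & Harsha, P. (2008). Complexity of inference in graphical models. In *Proc. 24th conference on uncertainty in artificial intelligence*.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM, 50*(3), 280–305.

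Fomin, S., Grigoriev, D., & Koshevoy, G. (2016). Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics, 16*, 1–31.

Haight, J. A. (1973). Difference covers which have small k-sums for any k. *Mathematika, 20*, 109–118.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society, 56*, 13–20.

Hertrich, C., Kober, S., & Loho, G. (2026). Arithmetic circuits and neural networks for regular matroids. In *Proc. IPCO*. arXiv:2511.02406.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society, 43*, 439–561.

Hrubeš, P., & Yehudayoff, A. (2021). Shadows of Newton polytopes. In *Proc. 36th computational complexity conference*.

Jensen, F. V., Lauritzen, S. L., & Olesen, K. G. (1990). Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly, 4*, 269–282.

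Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM, 29*(3), 874–897.

Komarath, B., Pandey, A., & Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. In *Proc. ICALP*.

Kwisthout, J., Bodlaender, H. L., & van der Gaag, L. C. (2010). The necessity of bounded treewidth for efficient inference in Bayesian networks. In *Proc. ECAI*.

Li, Y., Razborov, A., & Rossman, B. (2017). On the AC⁰ complexity of subgraph isomorphism. *SIAM Journal on Computing, 46*(3), 936–971.

Madsen, A. L., & Jensen, F. V. (1999). LAZY propagation: A junction tree inference algorithm based on lazy evaluation. *Artificial Intelligence, 113*(1–2), 203–245.

Park, J., & Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society, 37*, 235–243.

Rossman, B. (2014). The monotone complexity of k-clique on random graphs. *SIAM Journal on Computing, 43*(1), 256–279.

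Seymour, P. D., & Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B, 58*, 22–33.

Shachter, R. (1986). Evaluating influence diagrams. *Operations Research, 34*(6), 871–882.

Shafer, G., & Shenoy, P. P. (1990). Probability propagation. *Annals of Mathematics and Artificial Intelligence, 2*, 327–352.

Strassen, V. (1969). Gaussian elimination is not optimal. *Numerische Mathematik, 13*, 354–356.
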